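# Mean-Field Langevin Actor-Critic: Nearly Tight Convergence Time beyond Log-Sobolev Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors in the exponent, the convergence time of the mean-field Langevin policy gradient (MFLPG) of Yamamoto et al. (2024). As in that work, the Q-functions are two-layer networks whose weight distributions have bounded Kullback-Leibler (KL) divergence from the Gaussian initialization. The known guarantee needs time $\exp(O(\epsilon^{-2}))$, and it assumes a trajectory condition that already forces the initial policy to be nearly optimal. We remove this condition. At width $O(\epsilon^{-4})$, the last iterate of the same update has advantage norm $O(\epsilon)$ after $\exp(O(1/\epsilon))$ steps, which gives $O(\epsilon)$-optimality under the usual concentrability assumption. The number of steps is polynomial when the weight densities have a bounded second moment. Conversely, $\exp(\widetilde\Omega(1/\epsilon))$ steps are necessary, both for MFLPG with polynomially bounded parameters and for statistical query algorithms with inverse-polynomial tolerance. A natural-gradient variant with a neural critic attains $\exp(O(1/\epsilon))$ total time with polynomial width, polynomially many samples, and no assumption on its iterates.

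## 1. Introduction

Actor-critic methods (Konda & Tsitsiklis, 1999) combine policy gradient with temporal-difference (TD) learning. Most guarantees for their neural versions linearize the networks at initialization (Wang et al., 2020), and so they say little about learned features. Yamamoto et al. (2024) proposed to train both networks by mean-field Langevin dynamics (MFLD). For the infinite-width, continuous-time actor at temperature $\lambda$, their main theorem reads

$$J^*-J_{\pi_t}\le 2R\,e^{-\alpha\lambda t}+O(\sqrt\lambda),\qquad \alpha=e^{-\Theta(1/\lambda)},$$

where $\alpha$ is the constant in a log-Sobolev inequality (LSI).

This result has three limitations. First, accuracy $\epsilon$ requires $\lambda\asymp\epsilon^2$, so the time bound is $\exp(O(\epsilon^{-2}))$. Second, the critic runs at a temperature proportional to $\alpha$, so its time bound is doubly exponential. Third, the theorem assumes $\mathrm{KL}(\nu\|\widehat\rho_t)\le M$ for all $t$, where $\nu$ is the initialization and $\widehat\rho_t$ is the proximal Gibbs distribution. This assumption makes the *initial* policy $O(\sqrt\lambda)$-optimal (Appendix B). We are led to ask:

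*How long does the mean-field Langevin actor-critic take when it has something to learn?*

**Our Contributions.** The answer is $\exp(\widetilde\Theta(1/\epsilon))$.

1. For the critic, we reduce the time bound from $\exp(O(\epsilon^{-2}))$ to $\exp(O(1/\epsilon))$. The width and sample size are polynomial and dimension-free (Theorem 1).
2. For the actor, we remove the condition on $\widehat\rho_t$ and reduce the time bound from $\exp(O(\epsilon^{-2}))$ to $\exp(O(1/\epsilon))$. This is our main result (Theorem 2). It holds for the last iterate of the unchanged update rule, at finite width and in discrete time.
3. With a natural-gradient actor, we obtain global optimality with no trajectory assumption. The total time, critic included, is $\exp(O(1/\epsilon))$ (Theorem 3).
4. We prove a lower bound of $\exp(\Omega(\epsilon^{-1}\log^{-2}(1/\epsilon)))$ (Theorem 4).

An LSI pays for the time a neuron needs to leave the deepest well of its potential. We show that optimization does not have to wait for this. At least half of the neurons keep a moderate output parameter. A neuron whose output weight is near zero feels almost no potential, so it reaches a useful region without crossing a barrier. The waiting time is then governed by the Gaussian mass of that region.

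**Related Works.** Agazzi & Lu (2021) prove optimality of mean-field policy gradient provided that the flow converges. Leahy et al. (2022) prove convergence when the regularization dominates the nonconvexity. Zhang et al. (2021) combine a mean-field critic with an actor that evolves in policy space. More recent results treat log-linear policies (Chen et al., 2026), Wasserstein flows over actions (Zhu et al., 2026), and mean-field TD when the LSI rate exceeds a coupling constant (Settai et al., 2026). To our knowledge, the bound of Yamamoto et al. (2024) has remained the best for their setting.

Rates for convex MFLD rest on an LSI (Nitanda et al., 2022; Chizat, 2022). Tsipory et al. (2026) avoid it for the squared loss, at a width governed by the least eigenvalue of a kernel matrix. They build on the change-of-measure principle of Harel et al. (2025), which we use in Lemma 2. We also borrow Fisher information as a measure of stationarity (Balasubramanian et al., 2022) and conditioning on all particles but one (Chen et al., 2022). Our hard instances are periodic ridge functions built from sigmoids, following Song et al. (2017).

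## 2. Background

Consider a Markov decision process (MDP) with discount $\gamma\in[0,1)$ and initial state distribution $\mu_0$. Rewards lie in $[-1,1]$ and may be random, with mean $r(s,a)$. Define

$$Q_\pi(s,a)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{j\ge0}\gamma^jr(s_j,a_j)\,\Big|\,s_0=s,\ a_0=a\Big].$$

Let $V_\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_\pi(s,a)$, $A_\pi=Q_\pi-V_\pi$ and $J_\pi=\mathbb E_{\mu_0}V_\pi$. Let $\mu_\pi$ be the normalized discounted state-action visitation measure. Stars refer to an optimal policy.

**Policy Gradient.** For bounded $f$, let $\pi_f(\cdot|s)$ have density proportional to $e^{f(s,\cdot)}$ with respect to a fixed probability measure on $\mathcal A$, uniform when $\mathcal A$ is finite. The policy gradient theorem (Sutton et al., 1999) states that the derivative of $f\mapsto(1-\gamma)J_{\pi_f}$ in direction $h$ is $\mathbb E_{\mu_{\pi_f}}[A_{\pi_f}h]$. The performance difference lemma (Kakade & Langford, 2002) and Cauchy-Schwarz give

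$$J^*-J_\pi=\frac{\mathbb E_{\mu^*}A_\pi}{1-\gamma}\le\frac{\kappa(\pi)}{1-\gamma}\|A_\pi\|_{\mu_\pi},\qquad \kappa(\pi)=\Big\|\frac{d\mu^*}{d\mu_\pi}\Big\|_{\mu_\pi},\tag{1}$$

where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.

**Temporal-Difference Learning.** Let $\mathsf P^\pi$ be the state-action transition kernel, and let $\mathcal T^\pi Q=(1-\gamma)r+\gamma\mathsf P^\pi Q$. Given a state-action distribution $\varsigma_0$, put $\varsigma=(1-\gamma)\sum_j\gamma^j\varsigma_0(\mathsf P^\pi)^j$. One rollout of geometric length samples from $\varsigma$. Since $\gamma\varsigma\mathsf P^\pi\le\varsigma$, Jensen's inequality gives

$$\|\mathcal T^\pi Q-Q_\pi\|_\varsigma\le\sqrt\gamma\,\|Q-Q_\pi\|_\varsigma.\tag{2}$$

## 3. Mean-field Langevin Actor Critic

**Parameterization.** Let $\mathcal S\times\mathcal A$ lie in the unit ball of $\mathbb R^{d-2}$. For $\theta=(w,b)\in\mathbb R^{d-1}\times\mathbb R$ and $\Theta=(\theta^1,\dots,\theta^m)$, set

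$$\sigma_w(s,a)=\sigma(w^\top(s,a,1)),\qquad\phi_\theta=\beta(b)\sigma_w,\qquad f_\Theta=\frac Rm\sum_{i=1}^m\phi_{\theta^i},\qquad R\ge1.$$

We write $\nu$ for the standard Gaussian distribution of $\theta$ or of $w$.

**Assumption 1 (Network).** *The functions $\sigma,\beta:\mathbb R\to[-1,1]$ have bounded Lipschitz derivatives, and $\beta$ is odd and strictly increasing.*

Monotonicity of $\beta$ is our only addition to the hypotheses of Yamamoto et al. (2024). Their example, the hyperbolic tangent, satisfies it.

### 3.1. Actor Update: Mean-field Langevin Policy Gradient

Start from $\Theta_0\sim\nu^{\otimes m}$ and write $\pi_k=\pi_{f_{\Theta_k}}$. MFLPG iterates

$$\theta^i_{k+1}=(1-\eta\lambda)\theta^i_k+\eta\,\widehat v^{\,i}_k+\sqrt{2\lambda\eta}\,\xi^i_k,\tag{3}$$

where the $\xi_k^i$ are fresh standard Gaussian vectors and $\widehat v^{\,i}_k$ estimates

$$v^i_k=R\,\mathbb E_{\mu_{\pi_k}}[A_{\pi_k}\nabla\phi_{\theta^i_k}].$$

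This is Eq. (5) of Yamamoto et al. (2024) after the substitution $b\mapsto-b$. They form $\widehat v_k^{\,i}$ by replacing $Q_{\pi_k}$ with a critic. We allow any estimate with $\mathbb E\|\widehat v^{\,i}_k-v^i_k\|^2\le\epsilon_{\rm grad}^2$ for all $i$ and $k$.

### 3.2. Critic Update: Mean-field Langevin TD Learning

We use a sampled form of their double-loop critic (MFLTD), with proximal weight one. Set $Q^{(0)}=0$. For $l=0,\dots,T_{\rm TD}-1$:

1. Draw $n$ independent transitions $(x_j,r_j,x_j')$ with $x_j\sim\varsigma$ and $x'_j\sim\mathsf P^\pi(\cdot|x_j)$. Put $y_j=(1-\gamma)r_j+\gamma Q^{(l)}(x_j')$.
2. From a fresh initialization, run (3) with $\lambda=1$ and $\widehat v_k^{\,i}=\frac Rn\sum_j(y_j-f_{\Theta_k}(x_j))\nabla\phi_{\theta_k^i}(x_j)$.
3. Let $Q^{(l+1)}$ be the final network, clipped to $[-1,1]$.

## 4. Main Results

**Assumption 2 (Value function class).** *There are $B,M\ge1$ such that every policy satisfies*

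$$Q_\pi=\int c_\pi(w)\,\sigma_w\,p_\pi(w)\,\nu(dw),$$

*where $|c_\pi|\le B$ and $p_\pi$ is a probability density with $\mathrm{KL}(p_\pi\nu\|\nu)\le M$.*

This follows from Assumption 3 of Yamamoto et al. (2024) by taking the marginal of $w$. We do not need their corresponding assumption on $A_\pi$. Assumptions 1 and 2 are in force throughout this section.

Our running times depend on a *truncation level* $L(\epsilon)\ge1$. This is any number such that $B\int(p_\pi-L(\epsilon))_+\,d\nu\le\epsilon$ for all $\pi$. Since $\int p_\pi\log_+p_\pi\,d\nu\le M+1/e\le2M$, we may always take

$$L(\epsilon)=\exp(2BM/\epsilon).\tag{4}$$

If $\int p_\pi^2\,d\nu\le M_2$ for all $\pi$, we may take $L(\epsilon)=BM_2/\epsilon$.

Let $\mathcal Q_L$ be the set of functions $\int c\,\sigma_w\min\{p,L\}\,d\nu$, where $|c|\le B$ and $p$ is a probability density with $\mathrm{KL}(p\nu\|\nu)\le M$. Every $Q_\pi$ is uniformly within $\epsilon$ of an element of $\mathcal Q_{L(\epsilon)}$.

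Below, $C$ depends only on $\sigma,\beta,\lambda$ unless stated otherwise. We write $\mathrm{poly}$ for a polynomial in $d$, $B$, $M$, $(1-\gamma)^{-1}$, $\epsilon^{-1}$ and the inverse failure probability.

The following inequality replaces the LSI.

**Lemma 1 (Single-Neuron Inequality).** *Let $K,\Gamma,\Lambda\ge1$. Let $g:\mathbb R^{d-1}\to[-\Gamma,\Gamma]$ and $V$ be measurable, with $|V(w,b)-\beta(b)g(w)|\le1$. Define*

$$Z(g)=\int\min\{e^{\beta(1)|g|},\Lambda\}\,d\nu.$$

*There is $C_1\ge1$, depending only on $\beta$ and $K$, such that every $u\in H^1(\nu)$ with $\int u^2e^Vd\nu=1$ satisfies*

$$\int_{|b|\le K}u^2e^Vd\nu\le\frac18+\frac{C_1}{Z(g)}+C_1\Lambda\Gamma\int\|\nabla u\|^2e^Vd\nu.$$

The proof is in Appendix C.1. The amplitude $\Gamma$ enters linearly, whereas the Holley-Stroock bound on the LSI constant is exponential in $\Gamma$. In words, if useful neurons exist, so that $Z(g)$ is large, then a nearly stationary neuron has mostly left the strip $|b|\le K$.

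We apply this to a general, possibly nonconcave, objective. Let $\Phi$ be a $C^2$ functional on bounded measurable functions with the supremum norm. Suppose that on the ball $\|f\|_\infty\le R$,

$$\|\Phi'\|\le G,\qquad\|\Phi''\|\le H,\qquad\sup\Phi-\inf\Phi\le N,\qquad G,H,N\ge1.$$

Fix $\Delta\ge1$ and put

$$\Gamma=GR,\qquad\iota=HR^2/m,\qquad\zeta=\nu^{\otimes m}\big(\Phi(f_\Theta)<\sup\Phi-\Delta\big).$$

Consider the diffusion

$$d\theta^i=\big(R\,\Phi'(f_\Theta)[\nabla\phi_{\theta^i}]-\theta^i\big)dt+\sqrt2\,dW^i,\qquad\Theta(0)\sim\nu^{\otimes m}.\tag{5}$$

**Proposition 1 (First-Order Optimality).** *Let $\iota\le1$, $t>0$, $L\ge1$ and $f=f_{\Theta(t)}$. The following hold with $C$ depending only on $\beta$ and $\Delta$.*

*(a) With probability at least $1-C(\zeta+2^{-1/\iota}+Lm\Gamma^2N^2/t)$,*
$$\sup_{q\in\mathcal Q_L}|\Phi'(f)[q]|\le CBM/R.$$

*(b) $\mathbb E\,\Phi'(f)[f]\ge-C\big(\iota+\Gamma N\sqrt{m/t}\big)$.*

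The proof is in Appendix C.3. The possibly exponential quantity $L$ affects the time but not the width.

### 4.1. Mean-field Langevin TD Learning

**Theorem 1 (Convergence of the MFLTD).** *Let $\epsilon\in(0,1)$. There are parameter choices for which, for every $\pi$ and $\varsigma_0$,*

$$\mathbb E\|Q^{(T_{\rm TD})}-Q_\pi\|_\varsigma^2\le\epsilon^2.$$

*The quantities $R,m,n,T_{\rm TD}$ are polynomial in $B,M,(1-\gamma)^{-1},\epsilon^{-1}$ and independent of $d$. The number of Langevin steps is $\mathrm{poly}\cdot L((1-\gamma)\epsilon/12)^2$.*

The proof is in Appendix D. This guarantee requires feature learning. Any fixed feature map that approximates the same class needs dimension $\exp(\Omega(\epsilon^{-1/3}))$ (Appendix F.3).

### 4.2. Mean-field Langevin Policy Gradient

**Theorem 2 (Convergence and Global Optimality of the MFLPG).** *Fix any $\lambda>0$ and $\epsilon,\delta\in(0,1)$. Run (3) for $T$ steps, with*

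$$R\ge\frac{CBM}{\epsilon^2},\qquad m\ge\frac{CR^2\log(2/\delta)}{1-\gamma},\qquad t:=\eta T\ge\frac{CmR^2}{\delta}L(\epsilon),$$

$$m^2(d+R^2)\,\eta+\epsilon_{\rm grad}^2\le\frac{\delta^2}{Cmt}.$$

*Then, with probability at least $1-\delta$,*

$$\|A_{\pi_T}\|_{\mu_{\pi_T}}\le2\epsilon\qquad\text{and}\qquad J^*-J_{\pi_T}\le\frac{2\kappa(\pi_T)}{1-\gamma}\,\epsilon.$$

**Corollary 1.** *The conditions of Theorem 2 can be met with*

$$m=O\Big(\frac{B^2M^2\log(2/\delta)}{(1-\gamma)\epsilon^4}\Big),\qquad T=\mathrm{poly}\cdot L(\epsilon)^2,\qquad\epsilon_{\rm grad}^{-2}=\mathrm{poly}\cdot L(\epsilon).$$

*(i) In general $T\le\mathrm{poly}\cdot e^{4BM/\epsilon}$. With Monte Carlo gradients, $\mathrm{poly}\cdot e^{6BM/\epsilon}$ rollouts suffice in total.*

*(ii) If $\sup_\pi\int p_\pi^2\,d\nu\le M_2$, then MFLPG with the MFLTD critic needs a total number of steps that is polynomial in all parameters, including $M_2$.*

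Both proofs are in Appendix E.1. We keep $\lambda$ fixed and let $R$ grow, so that the effective temperature of one neuron is $\lambda/R\asymp\epsilon^2$. Some growth of $R$ is unavoidable, since in a two-armed bandit the worse arm always has probability at least $1/(1+e^{2R})$. We have not optimized $C$, which grows rapidly as $\lambda\to0$. One may simply take $\lambda=1$.

The bound on the advantage needs no trajectory assumption. The bound on the return involves $\kappa(\pi_T)$, which Yamamoto et al. (2024) assume to be bounded at all times. We need it only at the last iterate, but we do not prove that it is bounded, and for large $R$ this is a real restriction.

A change of actor removes the restriction. Let $2\le|\mathcal A|<\infty$, and let $\kappa_0=\|d\mu^*_{\mathcal S}/d\mu_0\|_{\mu_0}$, where $\mu^*_{\mathcal S}$ is the state marginal of $\mu^*$. This coefficient depends only on the MDP. We use the natural policy gradient update (Abbasi-Yadkori et al., 2019; Agarwal et al., 2021),

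$$\pi_k\propto\exp\Big(\eta_0\sum_{j<k}Q_j\Big),\qquad k=0,\dots,T_0-1,\tag{6}$$

where $Q_j$ is the MFLTD output for $\pi_j$ with $\varsigma_0=\mu_0\otimes\mathrm{Unif}(\mathcal A)$.

**Theorem 3 (Global Optimality without Trajectory Assumptions).** *Let $\kappa_0<\infty$ and $\epsilon\in(0,1)$. With suitable parameters, a uniformly chosen iterate $\widehat\pi$ of (6) satisfies $\mathbb E[J^*-J_{\widehat\pi}]\le\epsilon$. The total numbers of neurons and samples are polynomial in $B,M,\kappa_0,|\mathcal A|,(1-\gamma)^{-1},\epsilon^{-1}$. Up to a factor polynomial in these quantities and $d$, the total number of Langevin steps is at most*

$$\exp\Big(\frac{144\,BM\kappa_0\sqrt{|\mathcal A|}}{(1-\gamma)^{5/2}\,\epsilon}\Big).$$

The proof is in Appendix E.2.

## 5. Lower Bound

Our hard instances have $\gamma=0$, two actions, and rewards $y\in\{\pm1\}$. A *statistical query* of tolerance $\tau$ submits a function $F(s,a,y)\in[-1,1]$. It receives $\mathbb EF$ up to an adversarial error $\tau$, where $s\sim\mu_0$ and $a$ is uniform.

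**Theorem 4 (Near-Tightness).** *Let $\sigma=\beta=\tanh$. There is an absolute constant $c>0$ with the following property. Suppose that $\epsilon\le c$, $X\ge1/\epsilon$ and $\epsilon\log^3X\le c$, and let*

$$T\le\exp\Big(\frac{c}{\epsilon\log^2X}\Big).$$

*Then there is a finite family of MDPs, with $d\le1/\epsilon$ and $B=M=\kappa_0=1$, such that:*

*(i) For any $m,R,1/\lambda\le X$ and $\eta\le1/\lambda$, there is a member on which MFLPG with exact gradients has $J^*-J_{\pi_T}\ge\epsilon$ with probability at least $3/4$. If $m\ge R^2$, then with probability at least $1/2$ it also has $\kappa(\pi_T)\le9$ and $\|A_{\pi_T}\|_{\mu_{\pi_T}}\ge\epsilon/9$.*

*(ii) For any algorithm making $T$ statistical queries of tolerance $1/X$, there are a member and a valid oracle for which the output has $J^*-J\ge\epsilon$ with probability at least $3/4$.*

The proof is in Appendix F. For $X=\epsilon^{-O(1)}$, both conclusions of Theorem 2 require $\exp(\Omega(\epsilon^{-1}\log^{-2}(1/\epsilon)))$ steps.

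## 6. Conclusion

For value functions in a KL ball, MFLPG with polynomially bounded parameters has worst-case convergence time $\exp(\widetilde\Theta(1/\epsilon))$. The exponential cost comes from the rarity of useful neurons under the initialization. We leave open the $\log^2(1/\epsilon)$ gap in the exponent, the optimal time at exponential width, and conditions under which $\kappa(\pi_T)$ stays bounded for the unmodified actor.

## A. Notations and Standard Facts

We write $\varphi$ for the standard normal density on $\mathbb R$, and we use the following results.

- **Donsker-Varadhan.** For bounded $h$, $\int h\,d\rho\le\mathrm{KL}(\rho\|\nu)+\log\int e^hd\nu$.
- **Gaussian Poincaré.** $\mathrm{Var}_\nu(U)\le\int\|\nabla U\|^2d\nu$.
- **Girsanov** (used as in Dalalyan, 2017). Let $dY=a_sds+\sqrt2dW$ with $a_s$ adapted, and let $dY'=F(Y')ds+\sqrt2dW$ with $F$ Lipschitz and the same initial law. Then $\mathrm{KL}(\mathrm{Law}\,Y_t\|\mathrm{Law}\,Y'_t)\le\frac14\int_0^t\mathbb E\|a_s-F(Y_s)\|^2ds$.
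- **Information bound** (Xu & Raginsky, 2017). Let $\Theta$ have mutual information $I$ with $n$ i.i.d. samples, and let a loss take values in $[-\ell_0,\ell_0]$. Then its expected empirical and population means at $\Theta$ differ by at most $\ell_0\sqrt{2I/n}$.
- **Exponential weights** (Cesa-Bianchi & Lugosi, 2006). For gains in $[-1,1]$ and $\eta_0=\sqrt{2\log|\mathcal A|/T_0}$, the regret after $T_0$ rounds is at most $\sqrt{2T_0\log|\mathcal A|}$.

## B. Additional Remarks on the Earlier Guarantee

In our sign convention, the proximal Gibbs distribution of Yamamoto et al. (2024) is $\widehat\rho_t\propto e^{\Psi}\nu$, with $\Psi(\theta)=\frac R\lambda\mathbb E_{\mu_{\pi_t}}[A_{\pi_t}\phi_\theta]$. Since $\beta$ is odd, $\int\Psi\,d\nu=0$. Their Assumption 3 provides $\rho$ with $Q_{\pi_t}=R\int\phi_\theta\,d\rho$ and $\mathrm{KL}(\rho\|\nu)\le M$. By Donsker-Varadhan,

$$\mathrm{KL}(\nu\|\widehat\rho_t)=\log\int e^\Psi d\nu\ge\lambda^{-1}\|A_{\pi_t}\|^2_{\mu_{\pi_t}}-M.$$

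The hypothesis $\mathrm{KL}(\nu\|\widehat\rho_t)\le M$ therefore implies $\|A_{\pi_t}\|^2_{\mu_{\pi_t}}\le2M\lambda$ for all $t\ge0$. By (1), the error is already $O(\sqrt\lambda)$ at $t=0$.

Their discretized Theorem 3 assumes the same hypothesis and states a smaller error floor. However, the last step of its proof sums a geometric recursion without the factor $(1-e^{-\alpha\lambda\eta/2})^{-1}$. For this reason we compare with their Theorem 2.

## C. Langevin Dynamics for a General Objective

### C.1. Proof of Lemma 1

In this proof, constants depend only on $\beta$ and $K$. Define

$$\mathcal M_w=\int u^2e^V\varphi\,db,\qquad\mathcal M_w^K=\int_{-K}^Ku^2e^V\varphi\,db,\qquad\mathcal E_w=\int\|\nabla u\|^2e^V\varphi\,db.$$

Then $\int\mathcal M_w\,d\nu=1$. Put $\mathcal E=\int\mathcal E_w\,d\nu$.

*Step 1: large $|g(w)|$.* Fix $w$ such that $u(w,\cdot)$ is locally absolutely continuous, which holds for almost every $w$. After reflecting $b$ if necessary, assume $g=g(w)\ge0$. For $|b|\le K$ and $b'\in[K+1,K+2]$,

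$$u(w,b)^2\le2u(w,b')^2+4(K+1)\int_b^{b'}(\partial_yu(w,y))^2\,dy.$$

On $[b,K+2]$ we have $V\ge\beta(b)g-1$, and on $[K+1,K+2]$ we have $V\ge\beta(K+1)g-1$. Also, $\varphi$ is bounded below on $[-K-2,K+2]$. Averaging over $b'$ gives

$$u(w,b)^2\le Ce^{-\beta(K+1)g}\mathcal M_w+Ce^{-\beta(b)g}\mathcal E_w.\tag{7}$$

Multiply by $e^V\varphi\le e^{\beta(b)g+1}\varphi$ and integrate over $|b|\le K$. This yields

$$\mathcal M_w^K\le Ce^{-(\beta(K+1)-\beta(K))|g|}\mathcal M_w+C\mathcal E_w.$$

Since $\beta$ is strictly increasing, there is a constant $g_0$ such that

$$\mathcal M_w^K\le\tfrac18\mathcal M_w+C\mathcal E_w\qquad\text{if }|g(w)|\ge g_0.\tag{8}$$

*Step 2: a slab on which the potential is bounded.* Let

$$U(w)=\frac\Gamma2\int_{-1/\Gamma}^{1/\Gamma}u(w,b)\,db.$$

For $|b|\le1/\Gamma$ we have $|\beta(b)g(w)|\le\|\beta'\|_\infty$. Jensen's inequality and (7) therefore give

$$U^2\le Ce^{-\beta(1)|g|}\mathcal M_w+C\mathcal E_w,\qquad\|\nabla U\|^2\le C\Gamma\mathcal E_w.$$

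Write $\omega=\min\{e^{\beta(1)|g|},\Lambda\}$ and $\bar U=\int U\,d\nu$. The first inequality gives $\int U^2\omega\,d\nu\le C+C\Lambda\mathcal E$. The second, with the Poincaré inequality, gives $\mathrm{Var}_\nu U\le C\Gamma\mathcal E$. Hence

$$\bar U^2Z(g)\le2\int U^2\omega\,d\nu+2\Lambda\,\mathrm{Var}_\nu U\le C+C\Lambda\Gamma\mathcal E.$$

As $Z(g)\ge1$, we obtain

$$\int U^2d\nu\le\frac C{Z(g)}+C\Lambda\Gamma\mathcal E.\tag{9}$$

*Step 3: small $|g(w)|$.* If $|g(w)|<g_0$, then $|V(w,\cdot)|\le g_0+1$. For $|b|\le K$,

$$(u(w,b)-U(w))^2\le2K\int_{-K}^K(\partial_yu(w,y))^2dy\le C\mathcal E_w.$$

Thus $\mathcal M_w^K\le CU(w)^2+C\mathcal E_w$. Integrate this bound and (8) over their respective sets of $w$, and apply (9). ∎

### C.2. Two Properties of the Diffusion

The drift of (5) is the gradient of $m\Phi(f_\Theta)-\|\Theta\|^2/2$. Since $\|f_\Theta-f_{\Theta'}\|_\infty\le CR\|\Theta-\Theta'\|/\sqrt m$, the drift is Lipschitz with constant $C(\Gamma+HR^2)$. The diffusion is therefore reversible with respect to $\Pi\propto e^{m\Phi(f_\Theta)}\nu^{\otimes m}$.

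Let $\mathcal L$ be its self-adjoint generator on $L^2(\Pi)$, let $P_t$ be the law of $\Theta(t)$, and put $h_t=dP_t/d\Pi=e^{t\mathcal L}h_0$. The law $P_t$ is exchangeable. The bounds $e^{-mN}\le h_t\le e^{mN}$ hold at $t=0$ and are preserved by the Markov semigroup.

**Lemma 2 (Half of the Neurons Stay in a Strip).** *We have $P_t\le e^{mN}\nu^{\otimes m}$. For $K=2\sqrt{\Delta+3}$, at least half of the neurons satisfy $|b^i(t)|\le K$ with probability at least $1-\zeta-e^{-m}$.*

*Proof.* The restriction of $\nu^{\otimes m}$ to $\{\Phi\ge\sup\Phi-\Delta\}$ is dominated by the invariant measure $e^{m(\Phi-\sup\Phi+\Delta)}\nu^{\otimes m}$. This measure is at most $e^{m\Delta}\nu^{\otimes m}$. The evolution preserves domination, so every event $E$ satisfies

$$P_t(E)\le\zeta+e^{m\Delta}\nu^{\otimes m}(E).$$

Replacing $\Delta$ by $N$ makes $\zeta=0$ and gives the first claim. The event that more than half of the $|b^i|$ exceed $K$ has Gaussian probability at most $2^m(2e^{-K^2/2})^{m/2}\le e^{-m(\Delta+1)}$. This gives the second claim. ∎

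**Lemma 3 (Fisher Information).** *We have $\mathcal I_t:=\mathbb E\|\nabla_{\theta^1}\log h_t(\Theta(t))\|^2\le4mN^2/t$.*

*Proof.* We adapt the interpolation argument for symmetric semigroups (Stein, 1970). For a real function $\psi$ with $|\psi|\le1$, let $F(z)=\int\psi\,e^{z\mathcal L}h_0\,d\Pi$. By the spectral theorem, $F$ is analytic for $\operatorname{Re}z>0$, continuous up to the boundary, and bounded by $\|h_0\|_\Pi\le e^{mN}$. On the positive real axis, $|F|\le1$.

Apply the three-lines theorem to $F\circ\exp$ on the strips above and below the real axis. It shows that $\log|F(z)|$ is at most $mN$ times the ratio of $|\arg z|$ to a right angle. On the disc $|z-t|\le t/(2mN)$, this ratio is at most $1/(2mN)$, so $|F|\le\sqrt e$. Cauchy's estimate gives $|F'(t)|\le4mN/t$.

Taking the supremum over $\psi$ yields $\|\mathcal Lh_t\|_{L^1(\Pi)}\le4mN/t$. By exchangeability,

$$m\mathcal I_t=\int\nabla h_t\cdot\nabla\log h_t\,d\Pi=-\int\log h_t\;\mathcal Lh_t\,d\Pi\le\frac{4m^2N^2}t.\qquad∎$$

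### C.3. Proof of Proposition 1

Write $\Theta=\Theta(t)$ and $f^-=f-\frac Rm\phi_{\theta^1}$. Define

$$g(w)=R\,\Phi'(f)[\sigma_w],\qquad g^-(w)=R\,\Phi'(f^-)[\sigma_w].$$

Both functions are bounded by $\Gamma$, and $\|g-g^-\|_\infty\le\iota$. The function $g$ is symmetric in the neurons, while $g^-$ does not depend on $\theta^1$.

**Part (a).** Take $\Lambda=\Gamma L$ and $K$ as in Lemma 2. Given the other neurons, $\theta^1$ has law $u^2e^V\nu$, where $u^2$ is proportional to $h_t$ and

$$V(\theta)=m\Big[\Phi\Big(f^-+\frac Rm\phi_\theta\Big)-\Phi(f^-)\Big].$$

Taylor's theorem gives $|V(w,b)-\beta(b)g^-(w)|\le\iota/2$. Moreover, $\mathbb E\int\|\nabla u\|^2e^Vd\nu=\mathcal I_t/4$. So Lemma 1 applies almost surely, with $g^-$ in place of $g$.

Let $\mathsf p(z)=\mathbb P(\log Z(g)>z)$ and $z_0=\log(8C_1)$. For $z\ge z_0$, let $E=\{\log Z(g^-)>z+\iota\}$. Because $|\log Z(g)-\log Z(g^-)|\le\iota$,

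$$\{\log Z(g)>z+2\iota\}\subset E\subset\{\log Z(g)>z\}.$$

The event $E$ is determined by the other neurons, so Lemma 1 gives

$$\mathbb P(E,\ |b^1|\le K)\le\tfrac14\mathsf p(z)+C\Lambda\Gamma\mathcal I_t.$$

On the other hand, exchangeability and Lemma 2 give

$$\mathbb P(E,\ |b^1|\le K)\ge\mathbb E\Big[\mathbf 1_{\{\log Z(g)>z+2\iota\}}\frac{\#\{i:|b^i|\le K\}}m\Big]\ge\tfrac12\big(\mathsf p(z+2\iota)-\zeta-e^{-m}\big).$$

Therefore

$$\mathsf p(z+2\iota)\le\tfrac12\mathsf p(z)+\zeta+e^{-m}+C\Lambda\Gamma\mathcal I_t.$$

Iterate this $\lceil1/\iota\rceil$ times from $z_0$. Using Lemma 3 and $e^{-m}\le2^{-1/\iota}$, we get

$$\mathsf p(z_0+4)\le C\big(\zeta+2^{-1/\iota}+Lm\Gamma^2N^2/t\big).$$

Now suppose that $Z(g)\le Z_0:=e^{z_0+4}$, and let $q=\int c\,\sigma_w\min\{p,L\}\,d\nu\in\mathcal Q_L$. Put $\omega=\min\{e^{\beta(1)|g|},\Lambda\}$. Where $\omega<\Lambda$ we have $|g|=\log\omega/\beta(1)$. The set $\{\omega=\Lambda\}$ has Gaussian measure at most $Z_0/\Lambda$. By Donsker-Varadhan,

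$$\frac RB\,|\Phi'(f)[q]|\le\frac1{\beta(1)}\int p\log\omega\,d\nu+\frac{\Gamma LZ_0}\Lambda\le\frac{M+\log Z_0}{\beta(1)}+Z_0\le CM.$$

**Part (b).** We have $\Phi'(f)[f]=\frac1m\sum_i\beta(b^i)g(w^i)$. By exchangeability,

$$\mathbb E\,\Phi'(f)[f]\ge\mathbb E[\beta(b^1)g^-(w^1)]-\iota.$$

Let $\chi(b)=\varphi(b)^{-1}\int_b^\infty\beta\varphi$. This function is even, satisfies $0\le\chi\le2$, and has $(\chi\varphi)'=-\beta\varphi$. The density of $P_t$ with respect to $\nu^{\otimes m}$ is bounded and proportional to $h_te^{m\Phi}$. Integration by parts in $b^1$ gives

$$\mathbb E[\beta(b^1)g^-(w^1)]=\mathbb E\Big[\chi(b^1)\,g^-(w^1)\big(\beta'(b^1)g(w^1)+\partial_{b^1}\log h_t\big)\Big].$$

Since $\beta'\ge0$ and $g^-g\ge-\iota^2/4$, the right side is at least $-C\iota^2-2\Gamma\sqrt{\mathcal I_t}$. Lemma 3 completes the proof. ∎

### C.4. Time Discretization

**Lemma 4.** *Run (3) with $\lambda=1$, where $\widehat v_k^{\,i}$ estimates $R\,\Phi'(f_{\Theta_k})[\nabla\phi_{\theta^i_k}]$ with mean-square error at most $\epsilon_{\rm grad}^2$. If $\eta,\epsilon_{\rm grad}\le1$ and $t=\eta T$, then*

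$$\mathrm{TV}(\mathrm{Law}\,\Theta_T,P_t)^2\le Cmt\big[(\Gamma+HR^2)^2(d+\Gamma^2)\,\eta+\epsilon_{\rm grad}^2\big].$$

*Proof.* Unrolling (3) writes $\theta_k^i$ as a centered Gaussian vector with covariance at most $2I$, plus a combination of the $\widehat v_j^{\,i}$ with nonnegative weights of sum at most one. Each $\widehat v_j^{\,i}$ has second moment at most $C\Gamma^2$. Hence $\mathbb E\|\theta_k^i\|^2\le C(d+\Gamma^2)$.

Interpolate the chain by freezing its drift during each step. The mean-square displacement within a step is at most $Cm(d+\Gamma^2)\eta$. By the Lipschitz bound in Appendix C.2, the frozen drift differs from the drift of (5), in mean square, by at most $Cm$ times the bracket above. The Girsanov bound and Pinsker's inequality finish the proof. ∎

## D. Mean-field Langevin TD Learning: Proof of Theorem 1

Put $\epsilon_1=(1-\gamma)\epsilon/12$ and $L=L(\epsilon_1)$. Choose $q\in\mathcal Q_L$ with $\|q-Q_\pi\|_\infty\le\epsilon_1$, so that $\|q\|_\infty\le2$. Fix a round $l$ and condition on the earlier rounds.

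The inner loop discretizes (5) for

$$\Phi(f)=-\frac1{2n}\sum_j(y_j-f(x_j))^2.$$

Since $|y_j|\le1$, we may take $G=2R$, $H=1$ and $N=2R^2$. We have $0\le-\Phi(f)\le1+\frac1n\sum_jf(x_j)^2$. At initialization the neurons are independent and centered, so $\mathbb Ef(x_j)^2\le R^2/m=\iota$. For $\Delta=2$, Markov's inequality gives $\zeta\le\iota$.

Consider the loss $(y-f(x))(q(x)-f(x))$, which is bounded in absolute value by $6R^2$. Its empirical mean is $\Phi'(f)[q]-\Phi'(f)[f]$. Its population mean is $\langle\bar y-f,q-f\rangle_\varsigma$, where $\bar y=\mathcal T^\pi Q^{(l)}$.

Proposition 1, applied conditionally on the sample, bounds the expected empirical mean. By Lemma 2, the mutual information between $\Theta(t)$ and the sample is at most $\mathbb E\,\mathrm{KL}(P_t\|\nu^{\otimes m})\le2mR^2$. The information bound then gives, for $f=f_{\Theta(t)}$,

$$\mathbb E\langle\bar y-f,q-f\rangle_\varsigma\le C\Big(\frac{BM}R+\frac{R^3}m+R^3\sqrt{\frac mn}+\frac{LmR^9}t+R^4\sqrt{\frac mt}\Big).$$

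Choose, with large enough constants,

$$R\asymp\frac{BM}{\epsilon_1^2},\qquad m\asymp\frac{R^3}{\epsilon_1^2},\qquad n\asymp\frac{mR^6}{\epsilon_1^4},\qquad t\asymp\frac{LmR^9}{\epsilon_1^4}.$$

The right side is then at most $\epsilon_1^2/2$. By Lemma 4, a step size $\eta=1/(\mathrm{poly}\cdot L)$ makes the total variation error at most $\epsilon_1^2/(24R^2)$. Thus the discrete output $f$, obtained in $\mathrm{poly}\cdot L^2$ steps, satisfies

$$\mathbb E\|f-q\|_\varsigma^2\le\epsilon_1^2+\mathbb E\langle\bar y-q,f-q\rangle_\varsigma.$$

Remove the conditioning and let $e_l=(\mathbb E\|Q^{(l)}-Q_\pi\|_\varsigma^2)^{1/2}$. By Cauchy-Schwarz and (2),

$$(\mathbb E\|f-q\|_\varsigma^2)^{1/2}\le\epsilon_1+(\mathbb E\|\bar y-q\|_\varsigma^2)^{1/2}\le2\epsilon_1+\sqrt\gamma\,e_l.$$

Clipping cannot increase the distance to $Q_\pi$, so $e_{l+1}\le\sqrt\gamma\,e_l+3\epsilon_1$. Since $e_0\le1$, it follows that $e_l\le\gamma^{l/2}+6\epsilon_1/(1-\gamma)$. Taking $T_{\rm TD}=\lceil2\log(2/\epsilon)/(1-\gamma)\rceil$ gives $e_{T_{\rm TD}}\le\epsilon$. ∎

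## E. Mean-field Langevin Policy Gradient

### E.1. Proofs of Theorem 2 and Corollary 1

Let $\Phi(f)=(1-\gamma)J_{\pi_f}/\lambda$. Then (3) discretizes (5) with step $\lambda\eta$ and gradient error $\epsilon_{\rm grad}/\lambda$. The policy gradient theorem and $|J|\le1$ allow $G=N=\Delta=\max\{1,2/\lambda\}$, and so $\zeta=0$.

To bound $\Phi''$, consider the log-likelihood of the first $j+1$ actions as a function of $f$. Its first two derivatives have norms at most $2(j+1)$ and $j+1$. The expected reward at time $j$ therefore has second derivative of norm at most $5(j+1)^2$. Summing over $j$ gives

$$\|\Phi''\|\le\frac{5(1-\gamma)^2}\lambda\sum_j\gamma^j(j+1)^2\le\frac{10}{\lambda(1-\gamma)}.$$

We may thus take $H=C/(1-\gamma)$.

The conditions on $m$ and $t$ ensure $\iota\le1$ and make the failure probability in Proposition 1(a), with $L=L(\epsilon)$, at most $\delta/2$. Since $\Gamma+HR^2\le Cm$, the last condition of the theorem makes the total variation error in Lemma 4 at most $\delta/2$. Write $\pi=\pi_T$. By the condition on $R$, with probability at least $1-\delta$,

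$$\sup_{q\in\mathcal Q_{L(\epsilon)}}\big|\mathbb E_{\mu_\pi}[A_\pi q]\big|\le\epsilon^2.$$

On this event, choose $q\in\mathcal Q_{L(\epsilon)}$ with $\|q-Q_\pi\|_\infty\le\epsilon$. The advantage has conditional mean zero given the state, so

$$\|A_\pi\|^2_{\mu_\pi}=\mathbb E_{\mu_\pi}[A_\pi Q_\pi]\le\epsilon^2+\epsilon\|A_\pi\|_{\mu_\pi}.$$

Hence $\|A_\pi\|_{\mu_\pi}\le2\epsilon$, and (1) gives the bound on the return. This proves Theorem 2.

For the corollary, take $R,m,t$ of the smallest admissible order, and $\eta,\epsilon_{\rm grad}$ of the largest. Then $t$, $1/\eta$ and $\epsilon_{\rm grad}^{-2}$ are each $\mathrm{poly}\cdot L(\epsilon)$.

For (i), draw $(s,a)\sim\mu_{\pi_k}$ and an independent $a'\sim\pi_k(\cdot|s)$. Let $\widehat Q$ be the reward at an independent time $j$, drawn with probability $(1-\gamma)\gamma^j$, in a rollout from $(s,a)$. The vector

$$R\,\widehat Q\,\big(\nabla\phi_{\theta_k^i}(s,a)-\nabla\phi_{\theta_k^i}(s,a')\big)$$

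is unbiased for $v_k^i$ and has norm at most $CR$. Averaging $CR^2/\epsilon_{\rm grad}^2$ copies per step suffices. Now apply (4).

For (ii), run the critic with $\varsigma_0=\mu_0\otimes\pi_k$, so that $\varsigma=\mu_{\pi_k}$. The gradient error is at most $CR\|Q_k-Q_{\pi_k}\|_{\mu_{\pi_k}}$. Since $L(\epsilon)=BM_2/\epsilon$, an inverse-polynomial critic error suffices, and Theorem 1 attains it in polynomially many steps. ∎

### E.2. Proof of Theorem 3

By the identity in (1),

$$(1-\gamma)(J^*-J_{\pi_k})=\mathbb E_{s\sim\mu^*_{\mathcal S}}\big\langle Q_{\pi_k}(s,\cdot),\,\pi^*(\cdot|s)-\pi_k(\cdot|s)\big\rangle.$$

Two probability vectors are at Euclidean distance at most $\sqrt2$. By Cauchy-Schwarz, replacing $Q_{\pi_k}$ with $Q_k$ changes the right side by at most $\kappa_0\sqrt{2|\mathcal A|}\,\|Q_k-Q_{\pi_k}\|_{\varsigma_0}$.

At each state, (6) is the exponential weights algorithm with gains $Q_k(s,\cdot)\in[-1,1]$. Also $(1-\gamma)\varsigma_0\le\varsigma$. If Theorem 1 is applied with accuracy $\epsilon_c$, we obtain

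$$(1-\gamma)\,\mathbb E[J^*-J_{\widehat\pi}]\le\sqrt{\frac{2\log|\mathcal A|}{T_0}}+\kappa_0\sqrt{\frac{2|\mathcal A|}{1-\gamma}}\,\epsilon_c.$$

Take

$$T_0=\Big\lceil\frac{8\log|\mathcal A|}{(1-\gamma)^2\epsilon^2}\Big\rceil,\qquad\epsilon_c=\frac{(1-\gamma)^{3/2}\epsilon}{3\kappa_0\sqrt{|\mathcal A|}}.$$

The expected error is then at most $\epsilon$. The resource bounds follow from Theorem 1 and (4). ∎

## F. Lower Bound: Proof of Theorem 4

In this appendix, constants are absolute, and $\varpi=3.14\ldots$ denotes the circle constant.

### F.1. The Hard Family

Let $k$ exceed a large constant, and let $D\ge2k$ be an integer. States are uniform on $\{\pm(2D)^{-1/2}\}^D$, and actions are $a=\pm\frac12$. Thus $d=D+3$ and $\|(s,a,1)\|^2=7/4$. Since $\gamma=0$, we have $Q_\pi=r$ and $\kappa_0=1$.

**Nearly orthogonal functions.** Hoeffding's inequality and greedy selection give a set $\mathcal V\subset\{\pm1\}^D$ with $|\mathcal V|\ge e^{D/8}/2$, whose pairwise Hamming distances lie in $[D/4,3D/4]$. Put $z_v(s)=\sqrt{2k}\,v^\top s$ and $\tau=e^{-k/4}$. For sign vectors at Hamming distance $h$,

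$$0\le\mathbb E\cos(z_v-z_{v'})=\cos^h(2\sqrt{k/D})\le e^{-2kh/D}.$$

Applying this to $\pm v'$ and to $-v$ shows that, for distinct $v,v'\in\mathcal V$,

$$0.4\le\mathbb E\sin^2z_v\le\tfrac12,\qquad|\mathbb E\sin z_v\sin z_{v'}|\le\tau^2/2.\tag{10}$$

**Rewards.** Choose $t_0\in[2k,3k]$ with $\cos t_0=0$. Let $\vartheta=1/(4kD)$, and let $\nu_{v,t}$ be the Gaussian distribution with mean $(\sqrt{2k}\,v,\varpi,-t)$ and identity covariance. Define

$$r_v=\frac\vartheta{2t_0}\int_{-t_0}^{t_0}\sin t\int\sigma_w\,\nu_{v,t}(dw)\,dt,\qquad\rho_v=(1-\vartheta)\nu+\frac\vartheta{2t_0}\int_{-t_0}^{t_0}\nu_{v,t}\,dt.$$

The signed measure defining $r_v$ has density in $[-1,1]$ with respect to $\rho_v$. By convexity,

$$\mathrm{KL}(\rho_v\|\nu)\le\frac\vartheta2(2kD+\varpi^2+9k^2)\le1.$$

Assumption 2 therefore holds with $B=M=1$.

Let $\widetilde\sigma$ be the convolution of $\tanh$ with $\mathcal N(0,7/4)$, and put $z=z_v(s)+\varpi a$. Integration by parts gives

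$$r_v(s,a)=\frac\vartheta{2t_0}\int_{-t_0}^{t_0}\widetilde\sigma(z-t)\sin t\,dt=-\frac\vartheta{2t_0}\int_{-t_0}^{t_0}\widetilde\sigma'(z-t)\cos t\,dt.$$

By the Fourier transform of $\operatorname{sech}^2$, the last integral taken over all of $\mathbb R$ equals $c_1\cos z$, where $c_1=e^{-7/8}\varpi/\sinh(\varpi/2)\in(\frac12,1)$. Since $\widetilde\sigma'(y)\le Ce^{-|y|}$, the omitted tails are at most $C\min\{1,e^{|z|-t_0}\}$. Finally, $-\cos z=2a\sin z_v$ and $\mathbb Ee^{|z_v|}\le2e^{k/2}$. Consequently,

$$r_v=\epsilon_0\,(2a\sin z_v+\mathrm{err}_v),\qquad|\mathrm{err}_v|\le C,\qquad\mathbb E_s\max_a|\mathrm{err}_v|\le Ce^{-k},\tag{11}$$

where $\epsilon_0=c_1\vartheta/(2t_0)\in[1/(48k^2D),1]$. By (10), $J^*\ge\epsilon_0(\mathbb E|\sin z_v|-Ce^{-k})\ge\epsilon_0/3$.

Write $\langle F,r\rangle=\mathbb E_s\sum_aF(s,a)r(s,a)$.

**Lemma 5.** *For any $F:\mathcal S\times\mathcal A\to[-1,1]$, all but at most $\tau^{-2}$ elements $v\in\mathcal V$ satisfy $|\langle F,r_v\rangle|\le3\tau$.*

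*Proof.* We use the counting argument of Szörényi (2009). Let $\bar F(s)=\frac12(F(s,\frac12)-F(s,-\frac12))$. Suppose that $n\ge1$ elements satisfy $|\mathbb E\bar F\sin z_v|>\tau$. Sum the corresponding functions $\sin z_v$ with the appropriate signs. Cauchy-Schwarz and (10) give $n^2\tau^2\le n/2+n^2\tau^2/2$, so $n\le\tau^{-2}$. For every other $v$, (11) gives $|\langle F,r_v\rangle|\le2\tau+Ce^{-k}\le3\tau$. ∎

### F.2. Proof of the Two Claims

Set $k=80\log X$ and $D=\lfloor1/(200k^2\epsilon)\rfloor$. Then $\tau=X^{-20}$ and $J^*\ge4\epsilon/3$. If $c$ is small enough, then $X$ is large, $D\ge32k$, $d\le1/\epsilon$ and $T\le e^{D/16}$. In particular,

$$4X^4(T+1)\,\tau^{-2}\le|\mathcal V|/4.\tag{12}$$

**Claim (i).** Let $J_v(\Theta)=\langle\pi_{f_\Theta},r_v\rangle$. Let $\bar\Theta_j$ follow (3) with zero reward, using the same initialization and noise as $\Theta_j$. This reference chain does not depend on $v$.

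All partial derivatives of $\Theta\mapsto\pi_{f_\Theta}(a|s)$ of order at most three are bounded by $CR^3$. There are at most $(md+1)^2\le4X^4$ partial derivatives of order zero, one or two. Fix the initialization and noise, and apply Lemma 5 to each of them, suitably normalized, at each of $\bar\Theta_0,\dots,\bar\Theta_T$. By (12), at least three quarters of the $v$ are exceptional for none of these functions. Call such a $v$ *hidden*.

For hidden $v$ we have $|J_v(\bar\Theta_T)|\le3\tau$, and all entries of $\nabla J_v(\bar\Theta_j)$ and $\nabla^2J_v(\bar\Theta_j)$ are at most $CR^3\tau$ in absolute value. Since $CR^3(m/\lambda)(md)^{3/2}\le X^9$, Taylor's theorem gives

$$\Big\|\frac m\lambda\nabla J_v(\bar\Theta_j+y)\Big\|\le X^9\big(\tau+\tau\|y\|+\|y\|^2\big).$$

If $\|y\|\le3X^{-11}$, the right side is at most $3X^{-11}$. The difference $y_j=\Theta_j-\bar\Theta_j$ satisfies

$$y_0=0,\qquad y_{j+1}=(1-\eta\lambda)\,y_j+\eta\lambda\cdot\frac m\lambda\nabla J_v(\bar\Theta_j+y_j).$$

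By induction, $\|y_T\|\le3X^{-11}$. Hence $\|f_{\Theta_T}-f_{\bar\Theta_T}\|_\infty\le X^{-9}$, and

$$J_v(\Theta_T)\le3\tau+CX^{-9}\le\epsilon/3.$$

Averaging over the randomness shows that some $v$ is hidden with probability at least $3/4$. For this $v$, the first assertion follows.

Now let $m\ge R^2$, and take $\pi^*$ deterministic. Then $\kappa(\pi_T)^2=\mathbb E_s[1/\pi_T(a^*(s)|s)]\le e^{2X^{-9}}Y$ whenever $v$ is hidden, where

$$Y=1+\mathbb E_s\exp\big|f_{\bar\Theta_T}(s,\tfrac12)-f_{\bar\Theta_T}(s,-\tfrac12)\big|.$$

The coordinates of $\bar\Theta_T$ are independent centered Gaussians. The difference inside the absolute value is therefore a sum of $m$ independent centered variables, each bounded by $2R/m$. Hoeffding's lemma gives $\mathbb EY\le1+2e^2<16$, so $Y\le64$ with probability at least $3/4$.

With probability at least $1/2$, we thus have both $J^*-J_{\pi_T}\ge\epsilon$ and $\kappa(\pi_T)\le9$. Then (1) gives $\|A_{\pi_T}\|_{\mu_{\pi_T}}\ge\epsilon/9$.

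**Claim (ii).** Write each query as $F_0(s,a)+yF_1(s,a)$ with $|F_1|\le1$. Its mean is $\mathbb EF_0+\frac12\langle F_1,r_v\rangle$. Let the oracle answer $\mathbb EF_0$ whenever that answer is valid.

Fix the algorithm's randomness, and consider the run in which every answer is $\mathbb EF_0$. Apply Lemma 5 to its $T$ functions $F_1$ and to its output policy. By (12), for at least three quarters of the $v$, all these answers are valid and the output has return at most $3\tau\le\epsilon/3$. Averaging over the randomness completes the proof. ∎

### F.3. Fixed Features

We use a standard dimension argument (see Kamath et al., 2020). Take $D=2k$ in Appendix F.1, so that $\epsilon_0\asymp k^{-3}$, and work in $L^2$ of the uniform distribution on $\mathcal S\times\mathcal A$.

By (10), the Gram matrix of the functions $2a\sin z_v$ has norm at most $(1+|\mathcal V|e^{-k/2})/2$. Their projections onto any $n$-dimensional subspace therefore have average squared norm at most $2ne^{-k/4}$. If $n\le e^{k/4}/10$, one of these functions has squared distance at least $0.2$ from the subspace. By (11), the corresponding $r_v$ has distance at least $\epsilon_0/3$.

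Hence approximating all these rewards to accuracy $\epsilon$ with fixed features requires dimension $\exp(\Omega(\epsilon^{-1/3}))$. ∎
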